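\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Exact Secrecy Tradeoffs in Cascades with Observed, Deterministic Downstream Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is described along a cascade of public links with the help of a limited secret key, while an adversary reads every message and watches the past behavior of the network. For two links, Cuff gave inner and outer bounds on the achievable payoff. We find the exact single-letter region, for any number of links and any payoff functions on finite alphabets, under two conditions on the nodes beyond the first receiver: the adversary can recover their past actions exactly, and those actions are functions of the message and the key. The second condition is unnecessary when hard constraints force the actions, as in lossless transmission and in Cuff's example. The region has one key constraint per link. The optimal code encrypts everything, and gives information up to the adversary by spending it as key in an earlier block. In one example, $m$ independent secrets that each need $\log q$ bits of key are jointly protected over $m$ links with $\log q+m-1$ bits. Without the two conditions we obtain improved inner and outer bounds.
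\end{abstract}

\section{Introduction}

Schieler and Cuff \cite{schieler-cuff} measure secrecy by the payoff that a communication system can guarantee against an adversary who reads the message and causally observes the source and the actions. They determine the tradeoff among message rate, key rate and payoff for one link. Cuff \cite{cuff} posed the same problem for a cascade of two links and obtained bounds that differ by one Markov chain. He traced the gap to two demands on a superposition code. Efficiency asks that the description for the last node be the bottom layer, and secrecy asks that the public information be the bottom layer. He left open which demand should yield.

This work determines the region for cascades of any length, provided that the actions of the nodes beyond the first receiver are observed without noise and are deterministic. The source node and the first receiver may randomize and may be observed through arbitrary channels. If hard constraints force each downstream action, the same formula holds in the original model of \cite{cuff}, where every node may randomize. We do not settle the general case of randomized or imperfectly observed downstream actions. There we improve both bounds of \cite{cuff}.

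In the cases we solve, neither demand has to yield, because the code needs no public layer. The layers are ordered for efficiency, and all of them are encrypted. The information that we are willing to lose in block $b+1$ is then hashed and used as key for block $b$. The adversary may learn it by watching block $b$, but by then it has done its job. With a common key, the required key rate is the maximum of one term per link.

This has consequences that the one-link theory does not suggest. Secrets bound for different nodes can almost entirely share their key. Also, the codes of \cite{schieler-cuff} and \cite{cuff} make the disclosed past useless to an adversary who knows the messages. We show that every code with this property can need nearly twice the optimal key rate over two links. Finally, for lossless transmission of a source and nested functions of it, with the source disclosed, a common key and Hamming payoff, a cascade of any length attains the one-link tradeoff.

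Several earlier ideas enter the proofs. The layering within a block is that of empirical coordination \cite{cuff-permuter-cover} and secure channel synthesis \cite{satpathy-cuff} in a cascade; the latter work treats perfect secrecy. We analyze a block by the random binning method of \cite{osrb}. Extracting a key from one block to protect the \emph{next} is familiar from wiretap channels \cite{chia-elgamal}, and common randomness is recycled by chaining in \cite{cervia}. Actions that carry information about the following block go back to \cite{ghn}. Our outer bound applies the converse of \cite{schieler-cuff,cuff} at every cut. Layered cipher systems have also been studied under a different metric, maximal leakage \cite{wu-bai-zhou}.

\section{Problem Statement}

\subsection{Communication}

All alphabets are finite, and logarithms are binary. The nodes are numbered $0,\dots,m$, and link $j$ joins node $j-1$ to node $j$. Node 0 observes an i.i.d.\ source $X^n$ with distribution $P_X$. Node $j\ge1$ produces the action sequence $Y_j^n$.

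The key $K_1$ is a uniform bit string, independent of the source and known to nodes 0 and 1. Node $j\ge2$ knows a prefix $K_j$ of $K_{j-1}$. A system with key rates $\kappa_1\ge\dots\ge\kappa_m\ge0$ and message rates $R_1,\dots,R_m$ obeys the following.

\noindent{\em Constraints:}
\begin{enumerate}
\item $K_j$ has at most $n\kappa_j$ bits.
\item The message $M_j$ on link $j$ takes at most $2^{nR_j}$ values.
\item With $M_{m+1}$ constant, messages and actions are generated by
\begin{equation}
P_{M_1|X^n,K_1}\prod_{j=1}^m P_{Y_j^n,M_{j+1}|M_j,K_j}. \label{eq:system}
\end{equation}
\end{enumerate}
Node $j$ is \emph{deterministic} if $Y_j^n$ is a function of $(M_j,K_j)$. The key is \emph{common} if all $\kappa_j$ equal one value $\kappa$.

\subsection{Adversary's side information}

Write $S=(X,Y_1,\dots,Y_m)$, with alphabet ${\cal S}$. The side information $W=(W_0,\dots,W_m)$ is the output of the memoryless channel
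\begin{equation}
P_{W|S}=P_{W_0|X}\prod_{j=1}^mP_{W_j|Y_j}. \label{eq:channel}
\end{equation}
At time $t$ the adversary knows $M=(M_1,\dots,M_m)$ and $W^{t-1}$. We abbreviate
\begin{gather*}
\bar Y_j=(Y_j,\dots,Y_m),\qquad \bar M_j=(M_j,\dots,M_m),\\
\bar W_j=(W_0,W_j,\dots,W_m).
\end{gather*}
Note that $\bar W_j$ includes $W_0$ and that $\bar W_1=W$.

\subsection{Performance}

We allow several payoff functions $\pi_l:{\cal S}\times{\cal Z}\to\mathbb{R}$, $l=1,\dots,r$. The adversary minimizes each one separately:
\[
\bar\pi_l=\frac1n\sum_{t=1}^n\min_{z(\cdot)}\E\,\pi_l\big(S_t,z(M,W^{t-1})\big).
\]
A payoff that ignores $z$ expresses an ordinary distortion constraint. For a random variable $U$ we put
\[
\Phi_l(U)=\min_{z(\cdot)}\E\,\pi_l(S,z(U)).
\]

Hard constraints are described by a set ${\cal A}\subseteq{\cal S}$ of permitted outcomes, and the error rate is $\bar e=\frac1n\sum_t\Prob(S_t\notin{\cal A})$. This replaces the infinite penalty in the example of \cite{cuff}. As in that example, the bounds of \cite{cuff} are then taken over distributions supported on ${\cal A}$.

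\subsection{Achievability}

A tuple $(\kappa_j,R_j,\Pi_l)_{j,l}$ is achievable if for every $\epsilon>0$ some system with rates $\kappa_j+\epsilon$ and $R_j+\epsilon$ has $\bar e\le\epsilon$ and $\bar\pi_l\ge\Pi_l-\epsilon$ for all $l$. Tuples always have nonincreasing key rates.

Let ${\cal C}$ be the set of achievable tuples. Let ${\cal C}_{\det}$ be the set achievable with nodes $2,\dots,m$ deterministic. For $m=2$, $r=1$, ${\cal A}={\cal S}$ and a common key, ${\cal C}$ is the closure of the region of \cite{cuff}.

\section{Main Result}

Call a distribution of $S$, $W$ and finite auxiliary variables $U_1,\dots,U_m,V_1,\dots,V_m$ \emph{admissible} if $X\sim P_X$, the conditional distribution of $W$ given all other variables is \eqref{eq:channel}, and
\begin{gather}
H(U_{j+1}|U_j)=H(U_j,V_{j+1}|V_j)=0\quad\text{for all }j, \label{eq:nest}\\
P_{Y_1,\dots,Y_m|X,V_1}=\prod_{j=1}^mP_{Y_j|V_j}. \label{eq:product}
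\end{gather}
Here $U_{m+1}$ and $V_{m+1}$ are constants. The first two theorems hold for every instance of the problem.

\subsection{Outer bound}

\begin{theorem}\label{thm:outer}
For every system there is an admissible distribution with $\Prob(S\notin{\cal A})=\bar e$ such that, for all $j$ and $l$,
\begin{align*}
\kappa_j&\ge I(\bar W_j;V_j|U_j),\\
R_j&\ge I(X;V_j),\\
\bar\pi_l&=\Phi_l(U_1).
\end{align*}
If node $j$ is deterministic, then also $H(Y_j|V_j)=0$.
\end{theorem}

\subsection{Inner bound}

\begin{theorem}\label{thm:inner}
A tuple is in ${\cal C}$ if some admissible distribution with $\Prob(S\in{\cal A})=1$ satisfies, for all $j$ and $l$,
\begin{align*}
\kappa_j&\ge I(U_1,W;V_j|U_j),\\
R_j&\ge I(X;V_j),\\
\Pi_l&\le\Phi_l(U_1).
\end{align*}
It is in ${\cal C}_{\det}$ if moreover $H(Y_j|V_j)=0$ for all $j\ge2$.
\end{theorem}

\subsection{Exact region}

Consider two conditions on an instance.
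\begin{itemize}
\item \emph{Observed actions:} for each $j\ge2$ there is a function $g_j$ such that $g_j(\bar W_j)=y_j$ with probability one for every channel input $s\in{\cal A}$. This holds, for example, if $W_j=Y_j$ for $j\ge2$.
\item \emph{Forced actions:} for each $j\ge2$, no two elements of ${\cal A}$ differ only in the coordinate $y_j$.
\end{itemize}
The example of \cite{cuff} satisfies both.

Let ${\cal R}$ be the set of tuples satisfying
\begin{align}
\kappa_1&\ge I(W;V|U_1), & R_1&\ge I(X;V), \label{eq:first}\\
\kappa_j&\ge H(\bar Y_j|U_j), & R_j&\ge I(X;U_j,\bar Y_j) \label{eq:later}
\end{align}
for $2\le j\le m$, and $\Pi_l\le\Phi_l(U_1)$ for all $l$, for some distribution of $(S,U_1,\dots,U_m,V)$ with
\begin{gather*}
X\sim P_X,\qquad\Prob(S\in{\cal A})=1,\qquad X-V-Y_1,\\
H(U_1,\bar Y_2|V)=0,\qquad H(U_{j+1}|U_j)=0\ \text{ for all }j.
\end{gather*}
As before, $W$ is generated from $S$ by \eqref{eq:channel}.

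\begin{theorem}\label{thm:exact}
If the actions are observed, then ${\cal C}_{\det}={\cal R}$. If they are observed and forced, then ${\cal C}={\cal R}$. In the definition of ${\cal R}$ it suffices that $V$, and hence each $U_j$, take at most $(|{\cal S}|+2m+r+3)^{m+1}$ values.
\end{theorem}

Call an instance \emph{lossless} if $W=X$ and ${\cal A}$ requires $y_j=f_j(x)$ for every $j$, where each $f_{j+1}(x)$ is a function of $f_j(x)$.

\begin{corollary}\label{cor:lossless}
For a lossless instance, with $Y_j=f_j(X)$, the region ${\cal C}$ consists of the tuples satisfying
\[
\kappa_j\ge H(Y_j|U_j),\quad R_j\ge I(X;U_j,Y_j),\quad\Pi_l\le\Phi_l(U_1)
\]
for all $j$ and $l$, for some $U_1,\dots,U_m$ with $H(U_{j+1}|U_j)=0$.
\end{corollary}

At the smallest possible message rate, $R_j=H(Y_j)$, the constraint on $R_j$ becomes the Markov chain $X-Y_j-U_j$.

\subsection{Interpretation and remaining gap}

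The variable $V_j$ is what node $j$ learns, and $U_j$ is the part of it that the system gives up. The adversary may use $U_1$, which contains all of these parts.

Take two links and a common key. The outer bound of \cite{cuff} is Theorem~\ref{thm:outer} without the key constraint for $j=2$. The inner bound of \cite{cuff} is Theorem~\ref{thm:inner} restricted to distributions with $U_1-U_2-V_2$. Under that chain the second key constraint is redundant, since
\[
I(U_1,W;V_2|U_2)=I(W;V_2|U_1)\le I(W;V_1|U_1).
\]
The Markov chain can therefore be removed. Its place is taken by a second inequality on the same key, with nothing added to the first inequality or to the message rates.

For a given distribution, our two bounds on $\kappa_j$ differ by $I(U_1,W;V_j|U_j,\bar W_j)$. This term vanishes when $U_j$ and the side information $\bar W_j$ determine $V_j$. The hypotheses of Theorem~\ref{thm:exact} let us reduce to that case.

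\section{Proofs}

\subsection{Outer bound}

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the system. Let $S$ and $W$ be the symbols at time $T$, and set
\begin{equation}
U_j=(\bar M_j,\bar W_j^{T-1},T),\qquad V_j=(U_j,K_j). \label{eq:aux}
\end{equation}
The conditions on $X$ and $W$, and \eqref{eq:nest}, are immediate.

By \eqref{eq:system}, given $(X^n,W_0^n,K_1,M)$ the pairs $(Y_j^n,W_j^n)$ are independent, and the distribution of the $j$th depends only on $(M_j,M_{j+1},K_j)$. After we also condition on $W^{t-1}$, the symbols $Y_{j,t}$ are still independent. The distribution of $Y_{j,t}$ now depends only on $(M_j,M_{j+1},K_j,W_j^{t-1})$, which is part of $V_j$. This proves \eqref{eq:product}. If node $j$ is deterministic, then $V_j$ determines $Y_j$.

For the key rates,
\begin{align*}
n\kappa_j&\ge I(\bar W_j^n;K_j|\bar M_j)\\
&=\sum_{t=1}^nI(\bar W_{j,t};K_j|\bar M_j,\bar W_j^{t-1})\\
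&=nI(\bar W_j;V_j|U_j).
\end{align*}
For the message rates, let $\Lambda=(\bar M_j,K_j,W_j^n,\dots,W_m^n)$. The later keys are prefixes of $K_j$, so $X^n-(M_j,K_j)-\Lambda$. Therefore
\begin{align*}
nR_j&\ge I(X^n;M_j|K_j)=I(X^n;\Lambda)\\
&=\sum_{t=1}^nI(X_t;\Lambda,X^{t-1})\\
&=\sum_{t=1}^nI(X_t;\Lambda,X^{t-1},W_0^{t-1})\ge nI(X;V_j).
\end{align*}
Finally, $U_1$ is exactly the adversary's knowledge at time $T$, so $\bar\pi_l=\Phi_l(U_1)$.

\subsection{Inner bound}

Fix the admissible distribution and $\epsilon>0$. The code has $N$ blocks of length $n$. We fix $N$ below and then let $n\to\infty$. Let $Q$ be the i.i.d.\ distribution of length $n$. All distances are in total variation.

\subsubsection{Hashes}
We use two standard facts about an i.i.d.\ pair $(\xi^n,\zeta^n)$ and a uniformly random map $h$ from sequences $\xi^n$ to bit strings of a fixed length.
\begin{itemize}
\item If the length is at most $n\rho$ with $\rho<H(\xi|\zeta)$, then the expected distance of $(h(\xi^n),\zeta^n)$ from an independent uniform string paired with $\zeta^n$ tends to zero \cite[Thm.~1]{osrb}.
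\item If the length is at least $n\rho$ with $\rho>H(\xi|\zeta)$, then $\xi^n$ can be decoded from $(h(\xi^n),\zeta^n)$ with vanishing expected error \cite{slepian-wolf}.
\end{itemize}
A hash of rate $\rho$ will have length $\max\{0,\lceil n\rho\rceil\}$. For each $j$, draw four independent hashes:
\begin{center}
\begin{tabular}{ccl}
output & input & rate\\ \hline
$D_j$ & $V_j^n$ & $H(V_j|V_{j+1},X)-\epsilon$\\
$J_j$ & $V_j^n$ & $I(X;V_j|V_{j+1})+2\epsilon$\\
$A_j$ & $U_j^n$ & $H(U_j|U_{j+1})-\epsilon$\\
$B_j$ & $V_j^n$ & $H(V_j|V_{j+1},U_1,W)-\epsilon$
\end{tabular}
\end{center}
A letter without a subscript denotes the collection over all $j$. We claim that the hashes can be fixed so that, under $Q$, each of the following holds with error at most $\delta=\delta_n\to0$.
\begin{enumerate}
\item[(a)] $D$ is uniform and independent of $X^n$.
\item[(b)] For all $j$, $V_j^n$ is decodable from $(D_j,J_j,V_{j+1}^n)$.
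\item[(c)] On average over $t$, $B$ is uniform and independent of $(U_1^n,W^n,S_t)$.
\item[(d)] $(A,B)$ is uniform.
\end{enumerate}
It suffices to show that each expected error vanishes.

By the first fact, $D_j$ is nearly uniform and independent of $(V_{j+1}^n,X^n)$, which determines $D_{j+1},\dots,D_m$. Replacing $D_1,\dots,D_m$ in turn by independent uniform strings gives (a). The second fact gives (b).

For (c), fix $t$ and condition on all variables at time $t$. The hash $B_j$ is then a uniformly random function of the other $n-1$ letters, which are still i.i.d. So $B_j$ is nearly uniform and independent of $(V_{j+1}^n,U_1^n,W^n,S_t)$, with a bound on the expected error that does not depend on $t$. Now replace $B_1,\dots,B_m$ in turn.

The argument for (a) also shows that $A$ is nearly uniform. Since $A$ is a function of $U_1^n$, (d) follows from (c).

\subsubsection{One block}
A block uses a working key $G=(G_1,\dots,G_m)$, where $G_j$ must be known to nodes $0,\dots,j$. The string $G_j$ consists of a value for $D_j$ and a pad $E_j$ as long as $J_j$.

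Node 0 draws $V_1^n$ from $Q_{V_1^n|X^n,D}$, arbitrarily where this is undefined. It computes the ciphertexts $C_j=J_j\oplus E_j$. Link $j$ carries $(C_j,\dots,C_m)$, which has at most $n(I(X;V_j)+2m\epsilon)+m$ bits. Node $j$ removes the pads and decodes $V_m^n,\dots,V_j^n$ in turn. It produces $Y_j^n$ by applying $P_{Y_j|V_j}$ to each letter, so it is deterministic if $H(Y_j|V_j)=0$.

\subsubsection{Supplying the working keys}
All messages are delivered before any action is taken. The nodes can therefore encode and decode the blocks in the order $N,N-1,\dots,1$, while the actions are played in the order $1,\dots,N$.

Let $K_j$ have $\lfloor Nn(\kappa_j+6m\epsilon)\rfloor$ bits. Use the first bits of the key as the working key of block $N$, whose length is $O(n)$. Deal the remaining bits in rotation into $N-1$ piles, one for each other block. Fix $N$ so large that, for all large $n$, the working key of block $N$ lies in $K_m$ and every pile contains at least $n(\kappa_j+5m\epsilon)$ bits of $K_j$, for every $j$.

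For $b<N$, the working key of block $b$ is assembled from pile $b$ and from the hashes $(A,B)$ \emph{of block $b+1$}. Of these hashes, node $j$ can compute $(A_i,B_i)$ for $i\ge j$. Writing $|\cdot|$ for length, the chain rule and \eqref{eq:nest} give
\begin{align*}
\sum_{i\ge j}|G_i|&\le n\big(H(V_j)+2m\epsilon\big)+2m,\\
\sum_{i\ge j}\big(|A_i|+|B_i|\big)&\ge n\big(H(U_j)+H(V_j|U_1,W)-2m\epsilon\big).
\end{align*}
Moreover,
\[
H(V_j)-H(U_j)-H(V_j|U_1,W)=I(U_1,W;V_j|U_j).
\]
The first sum thus exceeds the second by at most $n(\kappa_j+4m\epsilon)+2m$, and node $j$'s share of the pile covers the difference.

The sets of bits available to the nodes are nested. We can therefore fill $G_m$ with bits available to node $m$, then $G_{m-1}$ with unused bits available to node $m-1$, and so on. This is a fixed selection of distinct bit positions.

\subsubsection{Distribution of a block}
First consider a reference system in which every node uses the sequences drawn by node 0 in place of its decoded ones. Let $G^{(b)}$ be the working key of block $b$, and let $\Xi_b=(D,V_1^n,S^n,W^n)$ in that block. Let $\Gamma_b$ be the ciphertexts of blocks $b,\dots,N$, with $\Gamma_{N+1}$ empty. We show by downward induction that
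\begin{enumerate}
\item[(i)] $(G^{(b)},\Gamma_{b+1})$ is within $2(N-b)\delta$ of uniform;
\item[(ii)] $(\Gamma_b,\Xi_b)$ is within $(2(N-b)+1)\delta$ of the product of a uniform distribution and $Q$.
\end{enumerate}

Statement (i) holds for $b=N$. The source symbols of block $b$ are independent of $(G^{(b)},\Gamma_{b+1})$. If that pair were exactly uniform, then $\Xi_b$ would be within $\delta$ of $Q$ by (a), and independent of the pads and of $\Gamma_{b+1}$. The new ciphertexts would then be uniform and independent of $(\Xi_b,\Gamma_{b+1})$. Thus (i) implies (ii).

By (ii) and (d), $\Gamma_b$ together with the hashes $(A,B)$ of block $b$ is within $2(N-b+1)\delta$ of uniform. Pile $b-1$ is uniform and independent of both. This gives (i) for $b-1$.

By (ii) and (b), the probability that any decoder errs on correct inputs is $O(N^2\delta)$. Outside this event the actual and reference systems can be coupled to coincide, so it suffices to analyze the reference system. By (ii), the probability that $S_t\notin{\cal A}$ at any time tends to zero.

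\subsubsection{Payoff}
At time $t$ of block $b$ the adversary knows $\Gamma_b$, the side information $W^{t-1}$ of this block, and the ciphertexts and side information of the earlier blocks. The earlier blocks are generated from the hashes $(A,B)$ of block $b$ and from randomness independent of $(\Gamma_b,\Xi_b)$. Since $A$ is a function of $U_1^n$, he does no better than an adversary who knows
\[
(\Gamma_b,\,B,\,U_1^n,\,W^{t-1}),
\]
where the last three belong to block $b$.

By (ii) and (c), up to distance $O(N\delta)$ on average over $t$, the block has distribution $Q$ and $(\Gamma_b,B)$ is independent of $(U_1^n,W^n,S_t)$. Under $Q$ we have $S_t-U_{1,t}-(U_1^n,W^{t-1})$. The payoffs are bounded, so $\bar\pi_l\ge\Phi_l(U_1)-o(1)$. As $\epsilon$ is arbitrary, Theorem~\ref{thm:inner} follows.

\subsection{Exact region}

We first record the support argument used to take limits. Let $U_0,\dots,U_m$ be finite random variables with $H(U_{j+1}|U_j)=0$. A \emph{posterior average} is a quantity $\E\,\psi(P_{S|U_j})$ with $\psi$ continuous. Examples are $\Phi_l(U_j)$, and any entropy or mutual information of functions of $(S,W)$ conditioned on $U_j$.

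\begin{lemma}\label{lem:support}
Fix $s$ posterior averages. Their values and the distribution of $S$ can be reproduced with $U_0$ taking at most $(|{\cal S}|+s)^{m+1}$ values. For any sequence of joint distributions, these data converge along a subsequence to those of one such distribution.
\end{lemma}

\begin{IEEEproof}
The values of $U_m,\dots,U_0$ form a rooted tree of depth $m+1$. Attach to each vertex its posterior on $S$ and the conditional expectations of the $s$ terms $\psi(P_{S|U_j})$. The vector at a vertex is the average of the vectors at its children. By Carath\'eodory's theorem we can reweight the children so that this average is unchanged and at most $|{\cal S}|+s$ weights are positive. Doing so at every vertex proves the first claim. The distributions on the full tree of this degree form a compact set on which all the data are continuous. This proves the second.
\end{IEEEproof}

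\subsubsection{Achievability}
Given a distribution as in the definition of ${\cal R}$, put $V_1=V$ and $V_j=(U_j,\bar Y_j)$ for $j\ge2$. This choice is admissible. For $j\ge2$ we have $H(Y_j|V_j)=0$ and $I(U_1,W;V_j|U_j)\le H(\bar Y_j|U_j)$. Theorem~\ref{thm:inner} gives ${\cal R}\subseteq{\cal C}_{\det}\subseteq{\cal C}$.

\subsubsection{Converse}
Take systems that achieve a tuple with slack $\epsilon\to0$, and apply Theorem~\ref{thm:outer}. We claim that, for $j\ge2$,
\begin{equation}
H(\bar Y_j|V_j)\to0,\qquad H(\bar Y_j|\bar W_j)\to0. \label{eq:fano}
\end{equation}
For $i\ge j$, $V_j$ determines $V_i$ and $\bar W_j$ contains $\bar W_i$. It is therefore enough to prove \eqref{eq:fano} with $Y_j$ in place of $\bar Y_j$.

Since the actions are observed, $\Prob(Y_j\ne g_j(\bar W_j))\le\epsilon$, and Fano's inequality gives the second limit. For deterministic nodes the first entropy is zero. For forced actions, draw a second sample $Y_j'$ from $P_{Y_j|V_j}$, independently of everything else given $V_j$. By \eqref{eq:product}, replacing $Y_j$ by $Y_j'$ does not change the distribution of $S$. Both versions of $S$ lie in ${\cal A}$ with probability at least $1-2\epsilon$, and in that event $Y_j=Y_j'$. Hence $H(Y_j|V_j)\le H(Y_j|Y_j')\to0$.

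Now, for $j\ge2$,
\begin{align*}
H(\bar Y_j|U_j)&=I(\bar Y_j;V_j|U_j)+H(\bar Y_j|V_j)\\
&\le I(\bar W_j;V_j|U_j)+H(\bar Y_j|\bar W_j)+H(\bar Y_j|V_j)\\
&\le\kappa_j+o(1),
\end{align*}
and
\[
I(X;U_j,\bar Y_j)\le I(X;V_j)+H(\bar Y_j|V_j)\le R_j+o(1).
\]
With $V=V_1$, the inequalities \eqref{eq:first} and the payoff constraints hold to within $\epsilon$, and $I(X;Y_1|V)=0$.

Apply Lemma~\ref{lem:support} with $U_0=V$ to the following $2m+r+3$ posterior averages:
\begin{itemize}
\item $H(X|V)$, $H(W|V)$ and $H(W|U_1)$;
\item $I(X;Y_1|V)$ and $H(\bar Y_2|V)$;
\item $H(\bar Y_j|U_j)$ and $H(X|U_j,\bar Y_j)$ for $j\ge2$;
\item the $r$ payoffs $\Phi_l(U_1)$.
\end{itemize}
The limiting distribution satisfies every condition in the definition of ${\cal R}$. The same list gives the cardinality bound. This proves Theorem~\ref{thm:exact}.

\subsubsection{Proof of Corollary~\ref{cor:lossless}}
The actions are observed and forced. Since $Y_1=f_1(X)$, the chain $X-V-Y_1$ makes $Y_1$ a function of $V$. Both terms in \eqref{eq:first} are then minimized by $V=(U_1,Y_1)$. Finally, $Y_j$ determines $\bar Y_j$.

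\section{Example}

The following lossless instance shows how links share key. The source consists of $d\ge1$ independent ordered pairs, each uniform over the pairs of distinct elements of $\{1,\dots,q\}$, where $q\ge3$. Each pair has a destination node, and $d_j$ pairs have destination $j$. The destination must output the first entry of the pair. The receivers before it must output both entries.

The secret is the order within the pairs. The adversary's action is a rule that assigns an order to each pair, as a function of all $d$ unordered pairs. The payoff is 0 if his rule returns $X$ and is 1 otherwise. For any posterior on $X$, his best rule yields a payoff of at most $1-2^{-d}$. Equality holds exactly when the posterior is \emph{symmetric}, meaning that it is unchanged by reversing any one pair.

\begin{proposition}\label{prop:pairs}
At the message rates $R_j=H(Y_j)$, the payoff $1-2^{-d}$ is achievable if and only if
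\[
\kappa_j\ge d_j\log q+\sum_{i>j}d_i\qquad\text{for all }j.
\]
\end{proposition}

With a common key, one pair needs rate $\log q$ wherever it is sent, and $m$ pairs with the same destination need $m\log q$. Yet $m$ pairs with one destination at each node need only $\log q+m-1$. The saving tends to a factor of $m$ as $q$ grows.

\subsection{Justification}

We apply Corollary~\ref{cor:lossless}. For sufficiency, let $U_j$ list the unordered pairs with destinations beyond $j$. These variables are nested, $U_j$ is a function of $Y_j$, and the posterior given $U_1$ is symmetric. The entropy $H(Y_j|U_j)$ equals the stated bound.

For necessity, every posterior given $U_1$ must be symmetric. So is every posterior given $U_j$, being an average of these. The rate $R_j=H(Y_j)$ forces $X-Y_j-U_j$, so $P(x|u_j)$ is a constant multiple of $P(f_j(x)|u_j)$. Reversing a pair $(a,b)$ with destination $j$ changes its entry in $Y_j$ from $a$ to $b$, and any $b\ne a$ can occur. Thus $P(y_j|u_j)$ does not depend on the entries with destination $j$. Nor does it depend on the order within the pairs that travel farther. It is therefore constant on classes of size $q^{d_j}2^{\sum_{i>j}d_i}$, which gives the bound on $H(Y_j|U_j)$.

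\subsection{Optimal codes leak over time}

The next result measures what the disclosed past must teach the adversary.

\begin{proposition}\label{prop:leak}
Consider a lossless instance with $m=2$ and a common key. Take systems that achieve a tuple with slack $\epsilon\to0$, and let
\[
\lambda=\liminf\frac1n\sum_{t=1}^nI(X_t;X^{t-1}|M).
\]
Then some $U_1,U_2$ satisfy the conditions of Corollary~\ref{cor:lossless} and
\begin{equation}
\kappa+\lambda\ge H(Y_2|U_2)+H(Y_1|Y_2,U_1). \label{eq:leak}
\end{equation}
Every tuple in the closure of the inner bound of \cite{cuff} satisfies the same conclusion with $\lambda=0$.
\end{proposition}

\begin{IEEEproof}
Write $F_j=f_j(X)$ and $K=K_1$, and use \eqref{eq:aux}. By Fano's inequality, $\frac1nH(F_j^n|\bar M_j,K)\to0$. Hence
\begin{align*}
H(K)&\ge I(K;M_1|M_2)+H(K|M)\\
&\ge I(F_2^n;M_1|M_2)+H(F_1^n|M)-n\,o(1)\\
&=H(F_2^n|M_2)-H(F_2^n|M)\\
&\qquad+H(F_1^n|M)-n\,o(1).
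\end{align*}
The chain rule gives $H(F_j^n|\bar M_j)\ge nH(F_j|U_j)$. Also,
\begin{align*}
H(F_2^n|M)&\le\sum_tH(F_{2,t}|M)\\
&\le nH(F_2|U_1)+\sum_tI(X_t;X^{t-1}|M).
\end{align*}
Restrict to a subsequence attaining $\lambda$. Take the limit as in the converse of Theorem~\ref{thm:exact}, adding $H(F_2|U_2)$ and $H(F_1|F_2,U_1)$ to the list of posterior averages. This gives \eqref{eq:leak}.

In the inner bound of \cite{cuff}, $V_j$ determines $Y_j$, and the chain $U_1-U_2-V_2$ gives $H(Y_2|U_1)=H(Y_2|U_2)$. So $R_j\ge I(X;U_j,Y_j)$ and
\[
\kappa\ge H(Y_1|U_1)=H(Y_2|U_2)+H(Y_1|Y_2,U_1).
\]
Lemma~\ref{lem:support} extends this to the closure.
\end{IEEEproof}

In Proposition~\ref{prop:pairs}, take $m=2$ and $d_1=d_2=1$. The justification above shows that both terms on the right of \eqref{eq:leak} are at least $\log q$. The inner bound of \cite{cuff}, and every family of codes with $\lambda=0$, therefore needs key rate at least $2\log q$. The optimum is $\log q+1$, and codes attaining it have $\lambda\ge\log q-1$.

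For $d_1=0$ and $d_2=1$ the optimum is $\log q$. The outer bound of \cite{cuff} allows key rate 1, by taking $U_1$ to be the unordered pair and $V_j=Y_j$.

\section{Lossless Transmission}

We close with two settings in which the first receiver must recover the whole source and $W=X$. All nodes may randomize.

\subsection{Hamming payoff}

Let $\pi(x,z)=\mathbf{1}\{x\ne z\}$, and let $\phi$ be the linear interpolation of the points $(\log k,1-1/k)$, $k\ge1$. For one link, \cite[Cor.~3 and Thm.~2]{schieler-cuff} give
\begin{equation}
\max_{H(X|U)\le\kappa}\Phi(U)=\min\Big\{\phi(\kappa),\,1-\max_xP_X(x)\Big\}. \label{eq:hamming}
\end{equation}

\begin{theorem}\label{thm:hamming}
Consider a lossless instance with $f_1(x)=x$, a common key and Hamming payoff. For any $m$, a tuple is achievable if and only if $R_j\ge H(Y_j)$ for all $j$ and $\Pi$ is at most the right side of \eqref{eq:hamming}.
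\end{theorem}

The inner bound of \cite{cuff} misses this region already for a ternary source. Let $P_X=(0.25,0.35,0.4)$ on $\{0,1,2\}$ and $Y_2=\mathbf{1}\{X=2\}$. By the theorem, $\kappa=1$ and $\Pi=1/2$ are achievable with $R_j=H(Y_j)$. With $\lambda=0$, inequality \eqref{eq:leak} would read
\[
1\ge H(X|U_1)+I(Y_2;U_1|U_2).
\]
Every distribution $\beta$ has $H(\beta)\ge2(1-\max\beta)$, with equality only for point masses and uniform distributions on two points. So every posterior given $U_1$ would be uniform on two points, and $I(Y_2;U_1|U_2)=0$. The support $\{0,1\}$ would have probability $1-2(0.4)>0$. When it occurs, $\Prob(Y_2=1|U_2)=0$, so the posterior given $U_2$ is also uniform on $\{0,1\}$. This contradicts $X-Y_2-U_2$, because $P_X(0)\ne P_X(1)$.

\subsection{Proof of Theorem~\ref{thm:hamming}}

The converse follows from Corollary~\ref{cor:lossless} and \eqref{eq:hamming}.

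For achievability, assume that $P_X$ has full support, and let $1-\mu$ be the right side of \eqref{eq:hamming}. Choose $k\ge1$ with $\frac1{k+1}\le\mu\le\frac1k$. Let $\theta$ be the affine function with $\theta(\frac1k)=\log k$ and $\theta(\frac1{k+1})=\log(k+1)$. Then $\phi(\theta(\mu))=1-\mu\le\phi(\kappa)$, so $\theta(\mu)\le\kappa$.

Let ${\cal P}_j$ be the polytope of pairs $(\beta,\nu)$ such that $\beta$ is a distribution on ${\cal X}$, the ratio $\beta(x)/P_X(x)$ depends only on $f_j(x)$, and
\[
\max_x\beta(x)\le\nu,\qquad\tfrac1{k+1}\le\nu\le\tfrac1k.
\]
Then $(P_X,\mu)\in{\cal P}_m\subseteq\dots\subseteq{\cal P}_1$. Write $(P_X,\mu)$ as an average of vertices of ${\cal P}_m$, write each of those as an average of vertices of ${\cal P}_{m-1}$, and so on. Draw a chain of vertices with these weights, and draw $X$ from the final $\beta$. Let $U_j$ record the chain as far as ${\cal P}_j$.

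The posterior given $U_j$ is the $\beta$ of its last vertex, so $X-Y_j-U_j$. At every level $\E\,\nu=\mu$, and hence $\Phi(U_1)\ge1-\mu$. It remains to show that, at each vertex of ${\cal P}_j$, the distribution $\alpha$ of $Y_j$ has $H(\alpha)\le\theta(\nu)$. Averaging then gives $H(Y_j|U_j)\le\theta(\mu)\le\kappa$, and Corollary~\ref{cor:lossless} applies.

In the coordinates $(\alpha,\nu)$, the polytope is described by $\sum_y\alpha(y)=1$, the two bounds on $\nu$, and
\[
0\le\alpha(y)\le\frac{\nu}{\max_xP_{X|Y_j}(x|y)}.
\]
Each of these upper bounds is at least $\nu$. Each coordinate can meet at most one of its two bounds, and there is only one equality constraint. So at a vertex at most one coordinate is strictly between its bounds.

If $\nu=1/k'$ with $k'\in\{k,k+1\}$, then all but at most one of the nonzero entries of $\alpha$ are at least $1/k'$. There are thus at most $k'$ nonzero entries, and $H(\alpha)\le\log k'=\theta(\nu)$. Otherwise all nonzero entries exceed $1/(k+1)$, and $H(\alpha)\le\log k\le\theta(\nu)$.

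\subsection{A lossy last receiver}

Our bounds also meet in a setting where the last action is neither observed nor forced. The last node has ordinary distortion constraints, and the adversary estimates the source.

\begin{theorem}\label{thm:lossy}
Let $m=2$, $W=X$ and ${\cal A}=\{s:y_1=x\}$. Suppose that each payoff depends only on $(x,z)$ or only on $(x,y_2)$. Then ${\cal C}$ consists of the tuples satisfying
\begin{align*}
\kappa_1&\ge H(X|U_1), & R_1&\ge H(X),\\
\kappa_2&\ge I(X;Y_2|U_2), & R_2&\ge I(X;U_2,Y_2),
\end{align*}
and $\Pi_l\le\Phi_l(U_1)$ for all $l$, for some $P_{Y_2,U_1,U_2|X}$ with $H(U_2|U_1)=0$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lossy}}

Admissibility implies $X-V_j-Y_j$. For any system, Theorem~\ref{thm:outer} therefore gives $\kappa_j\ge I(X;Y_j|U_j)$ and $R_j\ge I(X;U_j,Y_j)$. By Lemma~\ref{lem:support} we may pass to a limit in which $Y_1=X$. This proves the converse.

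For achievability, redraw $Y_2$ from $P_{Y_2|X,U_2}$ so that $U_1-(X,U_2)-Y_2$. This preserves the distributions of $(X,U_1)$ and of $(X,U_2,Y_2)$, and hence every quantity in the statement. Apply Theorem~\ref{thm:inner} with $V_2=(U_2,Y_2)$ and $V_1=(X,U_1,Y_2)$. The first key term equals $H(X|U_1)$, and the second is $I(U_1,X;Y_2|U_2)=I(X;Y_2|U_2)$.

\end{document}
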